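# A Sharp Depth–Radius–Accuracy Law for the Simplex Certificate of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplex certificate of Singla and Feizi proves that a ReLU network is robust at an input by fitting a ball inside one activation region. We ask how much accuracy it can certify for the best possible network, with no limit on width or weights. We determine the worst-case answer for $K$-class data with pairwise distances at least $\delta$ in a unit ball of arbitrary dimension. Above the radius $\delta^2/4$, no depth guarantees more than chance. At radius $\kappa\delta^2/4$ with $\kappa<1$, there is a critical depth $L^*=2(-\ln(1-\kappa)-\kappa)/(\kappa\delta)^2$. For each positive integer $t$, the optimal guarantee at depth $L^*/t$ tends, as $\delta\to0$, to
$$\frac{1}{K\left(1-(1-1/K)^t\right)}.$$
Depth $(1-o(1))/\delta^2$ remains necessary for full accuracy even if the verifier may branch on $o(D)$ unstable neurons in dimension $D$, whereas with $O(D)$ unstable neurons two hidden layers suffice. The decision boundary certificate, at any depth, obeys the upper bound that we prove for a single hidden layer.

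## 1 Introduction

A robustness certificate is useful only if some accurate network passes it. Singla and Feizi (2019) give two certificates for ReLU networks. Their *simplex certificate* is the distance from the input to the nearest face of its activation region or the nearest decision hyperplane of that region. Their *decision boundary certificate* uses the decision hyperplanes of all activation patterns at once. They suggest training against the first, improving it with neighboring regions, and extending the second to deep networks.

We ask what such training could achieve if optimization were perfect and width were free. Suppose the data lie in the unit ball and are pairwise $\delta$ apart. Then robustness itself is no obstacle, since a shallow network attains any radius below $\delta/2$. However, a neuron that helps one point defines a hyperplane that may pass close to many others and destroy their certificates. More width does not remove this conflict. More depth can, because a neuron in a later layer can be switched off near points that have already been classified.

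Write the radius as $\rho=\kappa\delta^2/4$. For $0\le\kappa<1$ put
$$L^*=\frac1{\delta^2}\int_0^1\frac{dv}{1-\kappa\sqrt v},\qquad \Delta=\frac{7+4\ln L^*}{(1-\kappa)^2}.\tag{1}$$
The integral equals $1$ at $\kappa=0$ and $2(-\ln(1-\kappa)-\kappa)/\kappa^2$ otherwise. Let $E(t)$ be the linear interpolation of $(K/(K-1))^t$ between consecutive integers. Define the continuous nonincreasing function
$$\Psi(t)=1\quad(t\le1),\qquad \Psi(t)=\frac1{K\,(1-1/E(t))}\quad(t\ge1).\tag{2}$$
For two classes its values at $t=1,2,3,4$ are $1,\frac23,\frac47,\frac8{15}$. Our results are as follows.

- **The Simplex Certificate.** For $\kappa<1$, the certified accuracy that $L$ hidden layers can guarantee lies between $\Psi((L^*+\Delta)/L)$ and $\Psi((L^*-\Delta)/L)$. The guarantee is achieved by an explicit network with at most one neuron per data point, plus $D+K$ per layer. For $\kappa>1$ the answer is $1/K$, even at unbounded depth.

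- **Neighboring Regions.** Suppose the verifier is exact whenever at most $\beta D$ neurons change state on the ball. For small $\beta>0$, the upper bound with $\kappa=0$ still holds, at every positive radius. For large $\beta$, two hidden layers certify all points at any fixed radius below $\delta/2$.

- **The Decision Boundary Certificate.** At any depth, its worst-case certified accuracy is at most $\Psi(L^*-\Delta)$. For fixed $K$ and $\kappa$, this exceeds chance by an amount exponentially small in $1/\delta^2$.

The main difficulty lies in the upper bounds, since a network may give up some points in order to certify others. We therefore construct concentric spheres of data in which *every* sizeable subset of one sphere keeps hyperplanes away from almost all the points inside it. Appendix A contains the proofs.

## 2 Background and related work

### 2.1 Certificates from Activation Regions

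Croce, Andriushchenko and Hein (2019) also derived the single-region bound and used it as a regularizer. Lee, Alvarez-Melis and Jaakkola (2019) train networks to have large regions around the data. Jordan et al. (2019) and Fromherz et al. (2021) search through neighboring regions. Exact verifiers branch on unstable neurons (Tjeng et al., 2019), and Xiao et al. (2019) train networks to have few of them. These papers give algorithms. We study the best accuracy available under the constraints that they impose.

### 2.2 Limits of Certification and the Role of Depth

The closest negative result that we know is that of Leino (2023). He shows that certificates with piecewise linear frontiers, including the single-region bound, cannot recover the whole set of robust inputs. Baader et al. (2024) and Mao et al. (2024) prove incompleteness results for convex relaxations. These results concern whether a certificate can be exact, and they do not determine the attainable accuracy on separated data.

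Most depth separations restrict width (Eldan and Shamir, 2016; Safran, 2026) or weight norm (Parkinson et al., 2024). The preprint arXiv:2612.49038 gives depth-dependent limits for certificates based on spectral norms. Our bounds restrict neither width nor norm, and they match in the leading constant.

### 2.3 Convex Layers

Building a network by cutting off data with successive hyperplanes is an old idea (Marchand et al., 1990). Ambrus, Nielsen and Wilson (2021) bound the number of convex layers of a separated set in fixed dimension. They use shrinking balls for the upper bound and nested spherical nets for their examples. Dillon and Varadarajan (2023) use the squared norm to count the layers of a grid.

Our shells follow these ideas. What is new is a lower-bound construction with the sharp spacing that survives the removal of almost all of the data. Its proof uses random spherical codes (Shannon, 1959) and a blowing-up step in the spirit of Ahlswede, Gács and Körner (1976).

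## 3 Shell Structures of Separated Data

### 3.1 Notation

Throughout, $K\ge2$ and $0<\delta\le1/2$. Norms are Euclidean, $B(x,\rho)$ is the open ball, and $[0,x]$ is the segment from the origin to $x$.

A *depth-$L$ network* $f:\mathbb R^D\to\mathbb R^K$ has $L\ge1$ fully connected hidden ReLU layers of arbitrary finite widths and an affine output layer. It *predicts* $a$ at $z$ if $f_a(z)>f_{a'}(z)$ for all $a'\ne a$. A neuron's *state* records whether its pre-activation is nonnegative. An *activation pattern* assigns a state to every hidden neuron.

Fixing a pattern turns every pre-activation and every logit difference into an affine function of the input. For a neuron in layer $\ell$, this function depends only on the states in earlier layers. If the function is nonconstant, its zero set is a hyperplane. Constant functions impose no constraint and are omitted from all certificates.

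**Definition 1 (Separated problem).** A *$\delta$-separated problem* is a finite subset $X$ of the closed unit ball of some $\mathbb R^D$, with pairwise distances at least $\delta$, together with labels $y:X\to[K]$ and a probability distribution on $X$.

**Definition 2 (Certified point).** The *simplex certificate* at $x$ is the distance from $x$ to the nearest hyperplane of a hidden neuron or of a difference $f_{y(x)}-f_a$, under the pattern of $x$. The point is *$\rho$-certified* if $f$ predicts $y(x)$ at $x$ and this distance is at least $\rho$. Equivalently, $f$ predicts $y(x)$ throughout $B(x,\rho)$ and no neuron changes state there.

**Definition 3 (Guaranteed accuracy).** The *certified accuracy* is the probability of the set of certified points. We write $A(L,\delta,\rho)$ for the infimum, over $\delta$-separated problems, of the best $\rho$-certified accuracy of a depth-$L$ network.

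### 3.2 Peeling One Shell per Layer

We use two sequences of radii, one for the construction and one for the hard instances. They have almost the same length.

**Lemma 1.** *Let $0\le\kappa<1$ and $\rho=\kappa\delta^2/4$.*

*(a) The sequence $v_0=1$, $v_i=v_{i-1}-\delta^2(1-\kappa\sqrt{v_{i-1}})$ becomes negative after at most $L^*+\Delta$ steps.*

*(b) There are $S\ge\max(1,L^*-\Delta)$ radii $1\ge r_1>\dots>r_S>\delta$ such that, with $c_j=\sqrt{1-\delta^2/r_j^2}$,*
$$r_j-r_ic_j<2\rho\qquad\text{for all }i<j.$$

The $i$-th *shell* of a problem is $\{x\in X:v_i<\|x\|^2\le v_{i-1}\}$, so later shells are closer to the origin. Each point of a shell can be cut off, with margin $\rho$, from the rest of that shell and from all later ones. A single layer can make all of these cuts.

**Theorem 1.** *Let $0<\kappa<1$ and $\rho=\kappa\delta^2/4$. Given a $\delta$-separated problem, choose at most $L$ shells and a label $a_0$. Some depth-$L$ network with at most $|X|+L(D+K)$ hidden neurons $\rho$-certifies every point of the chosen shells, and every point with label $a_0$ that lies after the last chosen shell.*

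With too few layers, we must decide which shells to give up. For a probability vector $w$ on $[S]$ and a set $T\subseteq[S]$ of size $L$, put
$$\operatorname{val}(w,T)=\sum_{i\in T}w_i+\frac1K\sum_{i>\max T}w_i .$$
The function $\Psi$ is the value of the resulting game.

**Lemma 2.** *For $S\ge L$, we have $\min_w\max_T\operatorname{val}(w,T)=\Psi(S/L)$. The minimum is attained at $w_i\propto(K/(K-1))^{\lfloor(i-1)/L\rfloor}$.*

### 3.3 Spheres That Shield One Another

For a nonempty finite set $C$, define
$$F_C(z)=\max_{\|e\|=1}\ \min_{u\in C}|\langle e,u-z\rangle| .$$
This is the largest distance that a hyperplane through $z$ can keep from $C$. It is $1$-Lipschitz in $z$ and does not increase when $C$ grows.

**Theorem 2.** *Fix $1>c_1\ge\dots\ge c_S>0$ and $\eta>0$. For all sufficiently large $D$, there are disjoint nonempty finite sets $U_1,\dots,U_S$ of unit vectors in $\mathbb R^D$, labeled by $[K]$, with the following properties.*

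*(a) If $i\le j$, then $\langle u,u'\rangle\le c_i$ for distinct $u\in U_i$ and $u'\in U_j$.*

*(b) Let $i\le j$, and let $C\subseteq U_i$ satisfy $|C|\ge|U_i|/D$. Then all but at most $|U_j|/D$ points $p\in U_j$ satisfy $F_C(cp)\le\eta$ for every $c\in[0,c_j]$.*

*(c) Every affine map $\mathbb R^D\to\mathbb R^K$ predicts correctly on at most a $1/K+\eta$ fraction of each $U_j$.*

*(d) For every unit vector $e$, the average of $\langle e,u\rangle^2$ over each $U_j$ is at most $4/D$.*

The same numbers $c_j$ appear in the packing property (a) and the shielding property (b). This is why the constants in our bounds match. Given radii $r_i\in(0,1]$, we call $X_i=r_iU_i$ the $i$-th *level*.

**Corollary 1.** *Suppose $\eta<\rho$, $i\le j$ and $r_j-r_ic_j<2\rho-\eta$. Let $C\subseteq X_i$ satisfy $|C|\ge|X_i|/D$. For all but at most $|X_j|/D$ points $x\in X_j$, there is $x'\in[0,x]\cap B(x,\rho)$ such that every hyperplane at distance at least $\rho$ from $C$ misses $[0,x']$. In particular, every hyperplane at distance at least $\rho$ from $C\cup\{x\}$ misses $[0,x]$.*

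## 4 Certified Accuracy of ReLU Networks

### 4.1 The Simplex Certificate

Suppose a network certifies a noticeable part of some level. By Corollary 1, almost all certified points of later levels then have the same first-layer states as the origin. On those points the second layer acts through fixed hyperplanes, so the argument repeats. Each level on which the network certifies a noticeable part therefore uses up one layer. After $L$ such levels, only an affine classifier remains.

**Theorem 3.** *Let $\rho=\kappa\delta^2/4$.*

*(a) If $0<\kappa<1$, then for every $L$,*
$$\Psi\!\left(\frac{L^*+\Delta}{L}\right)\le A(L,\delta,\rho)\le\Psi\!\left(\frac{L^*-\Delta}{L}\right).$$
*In particular, $A(L,\delta,\rho)\to\Psi(t)$ when $\kappa$ is fixed, $\delta\to0$ and $L^*/L\to t$.*

*(b) If $\kappa>1$, then $A(L,\delta,\rho)=1/K$. Moreover, for every $\varepsilon>0$ there is a single $\delta$-separated problem on which all networks, of all depths, have $\rho$-certified accuracy at most $1/K+\varepsilon$.*

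Thus the depth needed to certify every point is $L^*+O_\kappa(\log(1/\delta))$ in the worst case. The table shows the limiting accuracy at smaller depths.

| Depth | $L^*$ | $2L^*/3$ | $L^*/2$ | $L^*/3$ | $L^*/4$ |
|---|---|---|---|---|---|
| $K=2$ | 1 | 0.750 | 0.667 | 0.571 | 0.533 |
| $K=10$ | 1 | 0.679 | 0.526 | 0.369 | 0.291 |

### 4.2 Certificates That Use Neighboring Regions

Call $x$ *$(\rho,k)$-certified* if $f$ predicts $y(x)$ throughout $B(x,\rho)$ and at most $k$ neurons change state on this ball. The ball may now meet as many as $2^k$ activation regions. The case $k=0$ is the simplex certificate.

**Theorem 4.** *Let $0<\rho<\delta/2$.*

*(a) For every $L$ and $\varepsilon>0$ there is $\beta>0$ with the following property. In every sufficiently large dimension $D$, there is a $\delta$-separated problem on which every depth-$L$ network has $(\rho,\beta D)$-certified accuracy at most*
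$$\Psi\!\left(\frac{\delta^{-2}-7-8\ln(1/\delta)}{L}\right)+\varepsilon .$$

*(b) There is $\beta'=\beta'(\delta,\rho)$ such that every $\delta$-separated problem in $\mathbb R^D$ has a depth-$2$ network with $(\rho,\beta'D)$-certified accuracy $1$.*

For $\rho=o(\delta^2)$, part (a) matches the lower bound of Theorem 3(a) in the limit. In that regime, a budget of $o(D)$ unstable neurons gives the same law as a budget of zero.

### 4.3 The Decision Boundary Certificate

Let $\mathcal B_a$ be the family of hyperplanes of the differences $f_a-f_{a'}$ under *all* activation patterns. The decision boundary certificate at a point predicted as $a$ is its distance to the nearest member of $\mathcal B_a$. For one hidden layer this is Equation (1) of Singla and Feizi, and their convex relaxation is no larger. The definition makes sense at every depth, and we ignore the cost of computing it.

**Theorem 5.** *Let $0<\kappa<1$, $\rho=\kappa\delta^2/4$ and $\varepsilon>0$. There is a $\delta$-separated problem on which, for every network of any depth, the correctly predicted points with decision boundary certificate at least $\rho$ have probability at most $\Psi(L^*-\Delta)+\varepsilon$.*

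On the same problem, the simplex certificate reaches accuracy $1$ at depth $\lceil L^*+\Delta\rceil$.

## 5 Conclusion and Future Work

On separated data, the simplex certificate supports every radius below $\delta^2/4$ and, in the worst case, none above it. Below that threshold, peeling one shell per layer is optimal up to a logarithmic error in the number of shells.

These are worst-case statements. The hard instances have exponentially many points in $D$, and those for the depth law weight the levels unequally. We have not treated $\kappa=1$ or optimized the dimension. It remains open whether the logarithm in $\Delta$ is needed. It is also open whether Theorem 4(a) holds when the ball may meet $e^{\beta D}$ activation regions, with no bound on the number of unstable neurons.

## References

- R. Ahlswede, P. Gács, J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34, 1976.
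- G. Ambrus, P. Nielsen, C. Wilson. New estimates for convex layer numbers. *Discrete Math.* 344, 2021.
- M. Baader, M. N. Müller, Y. Mao, M. Vechev. Expressivity of ReLU-networks under convex relaxations. ICLR, 2024.
- F. Croce, M. Andriushchenko, M. Hein. Provable robustness of ReLU networks via maximization of linear regions. AISTATS, 2019.
- *Depth bounds for 1-Lipschitz neural networks.* arXiv:2612.49038.
- T. Dillon, N. Varadarajan. Explicit bounds for the layer number of the grid. arXiv:2302.04244, 2023.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
- A. Fromherz, K. Leino, M. Fredrikson, B. Parno, C. Păsăreanu. Fast geometric projections for local robustness certification. ICLR, 2021.
- M. Jordan, J. Lewis, A. Dimakis. Provable certificates for adversarial examples: fitting a ball in the union of polytopes. NeurIPS, 2019.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
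- G.-H. Lee, D. Alvarez-Melis, T. Jaakkola. Towards robust, locally linear deep networks. ICLR, 2019.
- K. Leino. Limitations of piecewise linearity for efficient robustness certification. arXiv:2301.08842, 2023.
- Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816, 2024.
- M. Marchand, M. Golea, P. Ruján. A convergence theorem for sequential learning in two-layer perceptrons. *Europhys. Lett.* 11, 1990.
- V. Milman, G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces.* Springer, 1986.
- S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.
- I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.
- C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.* 38, 1959.
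- S. Singla, S. Feizi. Robustness certificates against adversarial examples for ReLU networks. arXiv:1902.01235, 2019.
- V. Tjeng, K. Xiao, R. Tedrake. Evaluating robustness of neural networks with mixed integer programming. ICLR, 2019.
- K. Xiao, V. Tjeng, N. Shafiullah, A. Madry. Training for faster adversarial robustness verification via inducing ReLU stability. ICLR, 2019.

## A Proofs

### A.1 Proof of Lemma 1

Let $\Phi(v)=\int_0^v ds/(1-\kappa\sqrt s)$. The integrand is nondecreasing, and $\Phi(1)=\delta^2L^*$.

(a) Whenever $v_i\ge0$,
$$\frac{\Phi(v_{i-1})-\Phi(v_i)}{\delta^2}\ge\frac{1-\kappa\sqrt{v_{i-1}}}{1-\kappa\sqrt{v_i}}\ge1-\frac{\kappa(\sqrt{v_{i-1}}-\sqrt{v_i})}{1-\kappa}.$$
If $v_S$ is the first negative term, summing over $1\le i<S$ gives $S\le L^*+1/(1-\kappa)\le L^*+\Delta$.

(b) Put $s_1=2\delta^2$. As long as $s_j\le1$, put
$$s_{j+1}=s_j+\delta^2(1-\kappa\sqrt{s_j})+4\delta^4/s_j .$$
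Let $S$ be the number of terms that are at most $1$, and let $r_i=\sqrt{s_{S+1-i}}$. For consecutive terms $s,s'$ we have $2\delta^2\le s\le1$, so
$$s'\Big(1-\frac{\delta^2}s\Big)=s-\kappa\delta^2\sqrt s+\frac{\delta^4}s\Big(3+\kappa\sqrt s-\frac{4\delta^2}s\Big)\ge s-\kappa\delta^2\sqrt s+\delta^4>(\sqrt s-2\rho)^2 .$$
Hence $r_j-2\rho<r_{j-1}c_j\le r_ic_j$ for $i<j$.

To count the terms, let $t_j=\min(s_j,1)$ and note that $s_j\ge j(1-\kappa)\delta^2$. For $j\le S$,
$$\frac{\Phi(t_{j+1})-\Phi(t_j)}{\delta^2}\le\frac{s_{j+1}-s_j}{\delta^2(1-\kappa\sqrt{t_{j+1}})}\le1+\frac{\kappa(\sqrt{t_{j+1}}-\sqrt{t_j})}{1-\kappa}+\frac4{j(1-\kappa)^2}.$$
Also $\Phi(t_1)\le2\delta^2/(1-\kappa)$. Summing gives $L^*\le S+(7+4\ln S)/(1-\kappa)^2$. If $S<L^*$, the last term is at most $\Delta$. In either case $S\ge L^*-\Delta$. ∎

### A.2 Proof of Theorem 1

For $x$ in shell $i$, define
$$\gamma_x=\tfrac14\big(\|x\|^2-v_{i-1}+\delta^2\big),\qquad g_x(z)=\langle x,z-x\rangle+\gamma_x .$$
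Since $\|x\|^2>v_i$, we have $\gamma_x>\rho\sqrt{v_{i-1}}\ge\rho\|x\|$. If $x'\ne x$ lies in shell $i$ or later, then
$$2\langle x,x'-x\rangle=\|x'\|^2-\|x\|^2-\|x-x'\|^2\le-4\gamma_x .$$
Put $\gamma=\min_x(\gamma_x-\rho\|x\|)>0$. Then $g_x\ge\gamma$ on $B(x,\rho)$, and $g_x\le-\gamma$ on $B(x',\rho)$ for every such $x'$.

Layer $\ell$ contains three kinds of neurons.

- There are $D$ neurons that carry the input coordinates plus $2$.
- For each $x$ in the $\ell$-th chosen shell, if that shell exists, there is a *cutting neuron* with label $y(x)$ and pre-activation $g_x(z)-M\Sigma_\ell(z)$. Here $\Sigma_\ell$ is the total output of the cutting neurons in earlier layers.
- For each label, one neuron carries $1$ plus the total output of the earlier cutting neurons with that label.

The carrying neurons are on throughout $B(0,2)$, which contains all the balls $B(x,\rho)$. There they make $z$ and $\Sigma_\ell$ affine functions of the preceding layer. Choose $M$ so that $M\gamma$ exceeds every $g_x$ on $B(0,2)$.

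Let $x$ lie in the $\ell$-th chosen shell. By induction on the layers, the cutting neurons of layers before $\ell$ are off on $B(x,\rho)$. In layer $\ell$ only the neuron of $x$ is on, with output at least $\gamma$. All later cutting neurons are off by the choice of $M$. If instead $x$ lies after the last chosen shell, every cutting neuron is off on $B(x,\rho)$.

Let the logit of class $a$ be the total output of the cutting neurons with label $a$, plus $\gamma/2$ if $a=a_0$. On each required ball, the pattern is constant and the prediction is correct. ∎

### A.3 Proof of Lemma 2

Put $b=K/(K-1)$, and write $S/L=q+\lambda$ with $q\ge1$ an integer and $0\le\lambda<1$. Define
$$G(T)=\sum_{i\in T}w_i-(b-1)\sum_{i<\max T,\ i\notin T}w_i,\qquad W=\frac{b^q-1}{b-1}+\lambda b^q .$$
Then $\operatorname{val}(w,T)=1/K+G(T)/b$. Since $W=(E(S/L)-1)/(b-1)$, we also have $\Psi(S/L)=1/K+1/(bW)$. It remains to show that $\min_w\max_TG(T)=1/W$.

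Take $w_i=b^{\lfloor(i-1)/L\rfloor}/(LW)$. These weights sum to $1$ and are nondecreasing. Among sets with $\max T=j$, the best is therefore $\{j-L+1,\dots,j\}$. For $j=L$ it gives $G=1/W$. Increasing $j$ by one changes $G$ by $w_{j+1}-bw_{j+1-L}=0$.

Conversely, let $w$ be arbitrary and put $G^*=\max_TG(T)$. Split $[S]$ into $q$ consecutive blocks of length $L$, followed by a remainder. Let their weights be $m_1,\dots,m_{q+1}$, with partial sums $M_a$.

Taking $T$ to be block $a\le q$ gives $m_a\le G^*+(b-1)M_{a-1}$. By induction, $m_a\le b^{a-1}G^*$ and $M_a\le G^*(b^a-1)/(b-1)$. Now let $T$ consist of the remainder and the $(1-\lambda)L$ heaviest indices of block $q$. The omitted part of that block weighs at most $\lambda m_q$, so
$$G^*\ge m_{q+1}+(1-b\lambda)m_q-(b-1)M_{q-1}.$$
Therefore $1=M_{q-1}+m_q+m_{q+1}\le G^*+bM_{q-1}+b\lambda m_q\le WG^*$. ∎

### A.4 Proof of Theorem 2

All asymptotics are for $D\to\infty$ with the other parameters fixed. Let $\sigma$ be the uniform probability measure on the unit sphere. A *cap of height $c$* is a set $\{u:\langle u,e\rangle\ge c\}$ with $\|e\|=1$, and $\sigma(c)$ denotes its measure. Besides the Chernoff, Hoeffding and Sauer bounds, we use two standard facts (Shannon, 1959; Milman and Schechtman, 1986).

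- For fixed $c\in(0,1)$, $\sigma(c)=e^{-I(c)D+o(D)}$, where $I(c)=-\frac12\ln(1-c^2)$.
- (Lévy's inequality.) For $D\ge4$, a $1$-Lipschitz function on the sphere differs from its median by at least $t$ on a set of measure at most $2e^{-Dt^2/4}$.

**Parameters.** Let $\zeta=\min(\eta,c_S)/3$ and $\omega=\zeta/2$. Choose finite grids $\Gamma_j\subset[\zeta,c_j-\zeta]$ such that every point of $[0,c_j]$ is within $\zeta$ of $\Gamma_j$. For $c\in\Gamma_j$ write $c'=\sqrt{c^2+\omega^2}\le c_j-\zeta/2$. Choose $0<\xi<\zeta$ so small that, for every grid point $c$,
$$c'-\xi>c,\qquad I(c)-I(c-\xi)<\omega^2/8 .$$

Let $m_j$ and $n_j$ be the largest powers of two not exceeding $e^{I(c_j-\zeta/3)D}$ and $e^{I(c_j-\zeta/4)D}$, respectively. Then $m_j/n_j$ is exponentially small, and $m_j$ divides $n_i$ whenever $i\le j$.

Draw independent samples $\tilde U_j$ of $n_j$ points from $\sigma$. For every pair $i\le j$, partition $\tilde U_i$ by index into blocks of size $m_j$, which we call $j$-blocks.

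**Step 1: no cap is overfull.** Call a $j$-block *regular* if, for every $c\in\Gamma_j$ and $t\in\{c,c'\}$, each cap of height $t$ contains at most $2m_j\sigma(t-\xi)$ of its points.

Fix a $\xi$-net of the sphere of size at most $(3/\xi)^D$. Every cap of height $t$ lies in a cap of height $t-\xi$ centered on the net. Such a cap violates the bound with probability at most $\exp(-m_j\sigma(t-\xi)/3)=\exp(-e^{\Omega(D)})$. There are $e^{O(D)}$ events, so with probability $1-o(1)$ all blocks are regular.

**Step 2: shielding on a set of not too small measure.** Fix a regular $j$-block, a subset $C$ of it with $|C|\ge m_j/(2D)$, and $c\in\Gamma_j$. For a unit vector $p$, let $N(p)$ count the points $u\in C$ with $\langle u,p\rangle\ge c$. Its mean is $|C|\sigma(c)$, and it never exceeds $2m_j\sigma(c-\xi)$. Hence the set $Y=\{p:N(p)\ge|C|\sigma(c)/2\}$ satisfies, for large $D$,
$$\sigma(Y)\ge\frac{\sigma(c)}{8D\,\sigma(c-\xi)}\ge e^{-D\omega^2/8}.\tag{3}$$

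Let $p\in Y$ and let $e$ be a unit vector. Every point of the closed convex set
$$\{u\in\mathbb R^D:\ \langle u,p\rangle\ge c,\ \langle e,u-cp\rangle\ge\omega\}$$
satisfies $\|u\|^2=c^2+2c\langle p,u-cp\rangle+\|u-cp\|^2\ge c'^2$. By separation from the ball $B(0,c')$, the unit vectors in this set lie in one cap of height $c'$. The same holds with $-e$ in place of $e$.

So at most $4m_j\sigma(c'-\xi)$ of the points counted by $N(p)$ have $|\langle e,u-cp\rangle|\ge\omega$. Since $c'-\xi>c$, this number is less than $m_j\sigma(c)/(4D)\le N(p)$ for large $D$. Therefore $F_C(cp)\le\omega$ on $Y$.

**Step 3: shielding almost everywhere.** The function $p\mapsto F_C(cp)$ is $1$-Lipschitz. By (3) and Lévy's inequality, its median is at most $2\omega$. It therefore exceeds $3\omega$ on a set of measure at most $2e^{-D\omega^2/4}$. Since $3\omega+\zeta\le\eta$, a union bound over the grid shows that
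$$\mathrm{Bad}(C)=\{p:F_C(cp)>\eta\text{ for some }c\in[0,c_j]\}$$
has measure $e^{-\Omega(D)}$, uniformly in $C$.

**Step 4: all subsets at once.** Condition on one $j$-block, and suppose it is regular. The points of $\tilde U_j$ outside it remain independent and uniform. For each of its at most $2^{m_j}$ subsets $C$ of size at least $m_j/(2D)$, the probability that more than $n_j/(4D)$ of those points fall in $\mathrm{Bad}(C)$ is at most $2^{-n_j/(4D)}$.

Since $m_j/n_j$ is exponentially small, the union bound over all subsets and all blocks is $o(1)$. The block itself has at most $n_j/(4D)$ points.

Any subset of $\tilde U_i$ of size at least $n_i/(2D)$ contains at least $m_j/(2D)$ points of some $j$-block. By monotonicity of $F_C$, with probability $1-o(1)$ every such subset satisfies the conclusion of (b) with at most $n_j/(2D)$ exceptions in $\tilde U_j$.

**Step 5: deletion and labels.** Delete $u'\in\tilde U_j$ if some other point $u\in\tilde U_i$ with $i\le j$ has $\langle u,u'\rangle>c_i$. Each point is deleted with probability at most $\sum_in_i\sigma(c_i)=o(1)$. With probability $1-o(1)$, the remaining sets satisfy $|U_j|\ge n_j/2$. This gives (a), and together with Step 4 it gives (b).

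By Hoeffding's inequality, with probability $1-o(1)$ every entry of the empirical second moment matrix of $\tilde U_j$ is within $D^{-2}$ of the corresponding entry of $\mathrm{Id}/D$. Its operator norm is then at most $2/D$, which gives (d).

Finally, choose the labels independently and uniformly. The predictions of an affine map are determined by at most $K^2$ halfspaces. By Sauer's lemma, at most $(|U_j|+1)^{(D+1)K^2}=e^{O(D^2)}$ prediction patterns occur on $U_j$. Each violates (c) with probability at most $e^{-2\eta^2|U_j|}$. Since $|U_j|$ is exponential in $D$, a union bound gives (c). ∎

### A.5 Proof of Corollary 1

Choose $0<t\le r_j$ with $r_j-\rho<t<r_ic_j+\rho-\eta$. Let $x=r_jp$, where $p$ is not an exception in Theorem 2(b) for the set $C/r_i$, and put $x'=tp$.

By scaling, $F_C\le\eta$ on $[0,r_ic_jp]$. By the Lipschitz property, $F_C<\rho$ on $[0,x']$, which is the first claim. The second follows because $[x',x]\subset B(x,\rho)$. ∎

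### A.6 Proof of Theorem 3

**(a) Lower bound.** By Lemma 1(a), there are $S\le L^*+\Delta$ shells. If $S\le L$, Theorem 1 certifies all points. Otherwise, let $w_i$ be the probability of shell $i$ and choose the best set $T$ in Lemma 2. Let $a_0$ be the heaviest label after the last chosen shell. Theorem 1 gives accuracy at least $\operatorname{val}(w,T)\ge\Psi(S/L)$.

**(a) Upper bound.** Take $S$, $r_i$ and $c_i$ from Lemma 1(b). It suffices to prove $A\le\Psi(S/L)$, and we may assume $S\ge L$. Fix $\varepsilon>0$. Choose $0<\eta<\min(\varepsilon,\rho)$ so that $r_j-r_ic_j<2\rho-\eta$ for all $i<j$. Apply Theorem 2 with $D\ge(L+1)/\varepsilon$.

Let $X$ be the union of the levels $X_i=r_iU_i$. Give level $i$ the minimizing weight $w_i$ of Lemma 2, spread uniformly over its points. For distinct $x\in X_i$ and $x'\in X_j$ with $i\le j$,
$$\|x-x'\|^2\ge r_i^2+r_j^2-2r_ir_jc_i=(r_j-r_ic_i)^2+\delta^2,$$
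so the problem is $\delta$-separated.

Fix a depth-$L$ network. Call a level *live* if at least an $\varepsilon$ fraction of it is certified. Let $i_1<i_2<\cdots$ be the live levels, and put $i_0=0$. If there are fewer than $L$, apply Lemma 2 to any $T$ containing them: the accuracy is at most $\Psi(S/L)+\varepsilon$. Otherwise, we prove that
$$\text{each level }j>i_L\text{ has certified fraction at most }1/K+2\varepsilon.\tag{4}$$
This bounds the accuracy by $\operatorname{val}(w,\{i_1,\dots,i_L\})+2\varepsilon\le\Psi(S/L)+2\varepsilon$, as required.

Let $R_\ell$ be the set of inputs whose states in the first $\ell$ layers agree with those of the origin, with $R_0=\mathbb R^D$. Let $\mathcal H_\ell$ be the hyperplanes of layer $\ell$ under the origin's pattern. The definitions give two facts.

1. A certified point of $R_\ell$ is at distance at least $\rho$ from every member of $\mathcal H_1,\dots,\mathcal H_{\ell+1}$.
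2. If $x\in R_\ell$ and no member of $\mathcal H_{\ell+1}$ meets $[0,x]$, then $x\in R_{\ell+1}$.

We claim that, for $0\le\ell\le L$ and $j>i_\ell$, at most an $\ell/D$ fraction of $X_j$ is certified and lies outside $R_\ell$. This is trivial for $\ell=0$.

Assume it for some $\ell<L$, and let $C$ be the set of certified points in $X_{i_{\ell+1}}\cap R_\ell$. Its fraction in that level is at least $\varepsilon-\ell/D\ge1/D$. Let $j>i_{\ell+1}$, and let $x\in X_j\cap R_\ell$ be certified and not an exception in Corollary 1. By fact 1, every member of $\mathcal H_{\ell+1}$ is at distance at least $\rho$ from $C\cup\{x\}$, so it misses $[0,x]$. By fact 2, $x\in R_{\ell+1}$. The exceptions add at most $1/D$, which proves the claim.

The network is affine on $R_L$. By Theorem 2(c), the certified fraction of a level $j>i_L$ is at most $1/K+\eta+L/D$. This proves (4).

**(b)** A constant classifier achieves $1/K$. For the upper bound, use one level with $r_1=1$ and $c_1=1-\delta^2/2$, and the uniform distribution. This problem is $\delta$-separated. Since $\kappa>1$, we may take $0<\eta<\min(\rho,\,2\rho-\delta^2/2)$. Corollary 1 then applies with $i=j=1$.

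Fix a network of any depth $L$, and let $C_\ell$ be the set of certified points in $R_\ell$. We may assume $|C_0|\ge2|X|/D$. We show by induction that $|C_0\setminus C_\ell|\le|X|/D$, so that the errors do not accumulate with depth.

If this holds for some $\ell<L$, then $|C_\ell|\ge|X|/D$. By fact 1, all members of $\mathcal H_1,\dots,\mathcal H_{\ell+1}$ are at distance at least $\rho$ from $C_\ell$. Let $x\in C_0$ not be an exception in Corollary 1 for the single set $C_\ell$. Facts 1 and 2 give successively $x\in R_1,\dots,x\in R_{\ell+1}$. This completes the induction.

By Theorem 2(c), the certified accuracy is at most $1/K+\eta+2/D$. Take $\eta$ small and $D$ large. ∎

### A.7 Proof of Theorem 4

**(a)** Use the problem of A.6(a), with the radii of Lemma 1(b) for $\kappa=0$. Then $S\ge\delta^{-2}-7-8\ln(1/\delta)$, and $r_j<r_ic_j$ for $i<j$. Put
$$\rho_\ell=\rho/16^\ell,\quad \eta=\min(\varepsilon,\rho_L),\quad \alpha=\frac{\varepsilon}{2L+2},\quad \mu=\frac4{D\rho_L^2},\quad k=\lfloor\beta D\rfloor .$$
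Note that $\mu\ge1/D$. Choose $\beta$ so small that $2L(k+1)\mu<\alpha$ for all large $D$. Theorem 2(b), and Theorem 2(d) with Markov's inequality, give the following.

- **(B)** If $i<j$ and $C$ is at least a $1/D$ fraction of $X_i$, then $F_C\le\eta$ on $[0,x]$ for all but a $1/D$ fraction of the points $x\in X_j$.
- **(P)** If $\Pi$ is an orthogonal projection of rank $m$, then $\|\Pi x\|<\rho_L$ for all but an $m\mu$ fraction of each level.

Define live levels using $(\rho,k)$-certified points. As in A.6, we may assume that there are at least $L$ of them. It suffices to prove (4) and then replace $\varepsilon$ by $\varepsilon/2$.

To *freeze* a neuron is to replace its ReLU by the identity (on) or by zero (off). We construct networks $g_\ell$ and sets $G_\ell\subseteq X$ with three properties.

- The network $g_\ell$ is obtained from $f$ by freezing all but at most $k$ neurons in each of the first $\ell$ layers.
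- The set $G_\ell$ omits at most a $2\ell\alpha$ fraction of each level $j>i_\ell$.
- For $x\in G_\ell$, all pre-activations and logits of $f$ and $g_\ell$ agree on $B(x,\rho_\ell)$.

Start with $g_0=f$ and $G_0=X$.

*The form of $g_\ell$.* Up to layer $\ell+1$, each pre-activation of $g_\ell$ is an affine function of the input plus a linear combination of the outputs of earlier unfrozen neurons. Let $V$ be spanned by the linear parts of these affine functions for the unfrozen neurons in layers $1,\dots,\ell$. Then $\dim V\le\ell k$. Let $\Pi$ project onto $V$, and put $Q=\mathrm{Id}-\Pi$.

By induction, the outputs of these unfrozen neurons depend only on $\Pi z$. So each pre-activation in layer $\ell+1$, or each logit if $\ell=L$, has the form
$$\psi(z)=\langle h,z\rangle+\varphi(\Pi z),\qquad h\perp V.\tag{5}$$
Write $e=h/\|h\|$, or $e=0$ if $h=0$. Define the open convex sets
$$Z(x,s)=\{z:\|\Pi z\|<s,\ \|Q(z-x)\|<s\}.$$
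Translation by $Q(x'-x)-\langle e,x'-x\rangle e$ preserves $\psi$. Hence
$$|\langle e,x'-x\rangle|\le s'\quad\Longrightarrow\quad\psi(Z(x,s))\subseteq\psi(Z(x',s+s')).\tag{6}$$
Call a neuron of layer $\ell+1$ *$s$-unstable at $x$* if its state in $g_\ell$ is not constant on $Z(x,s)$.

*The induction step.* Let $\ell<L$ and $r=\rho_\ell/2$, so that $\rho_L\le r/8=\rho_{\ell+1}$. Let $C$ consist of the certified points $x\in G_\ell\cap X_{i_{\ell+1}}$ with $\|\Pi x\|<\rho_L$. By (P), its fraction in that level is at least $\varepsilon-(2\ell+1)\alpha\ge\alpha$. For $x\in C$ we have $Z(x,r)\subset B(x,\rho_\ell)$, so
$$\text{at most }k\text{ neurons are }r\text{-unstable at any point of }C.\tag{7}$$

At most $k$ neurons are $r/2$-unstable at the origin. Indeed, given $k+1$ of them, (P) yields $x\in C$ with $|\langle e,x\rangle|<\rho_L$ for all $k+1$ directions $e$, and then (6) contradicts (7). Leave these neurons unfrozen. Freeze every other neuron of layer $\ell+1$ in the state that it has in $g_\ell$ at the origin. This defines $g_{\ell+1}$.

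Fix $j>i_{\ell+1}$. Say that a newly frozen neuron *spoils* $x\in X_j$ if its state in $g_\ell$ differs from its frozen state somewhere on $Z(x,r/4)$. This has two consequences.

1. We have $|\langle e,x\rangle|>r/4$. Otherwise (6) would give $\psi(Z(x,r/4))\subseteq\psi(Z(0,r/2))$, and the state is constant on $Z(0,r/2)$. By (P), one neuron therefore spoils at most a $\mu$ fraction of $X_j$.
2. The neuron is $r/4$-unstable at some $z\in[0,x]$. Otherwise its state would be locally constant on the connected open set $\bigcup_{z\in[0,x]}Z(z,r/4)$, which contains the origin and $Z(x,r/4)$.

Suppose that more than an $\alpha$ fraction of $X_j$ is spoiled. Since $2(k+1)\mu<\alpha$, we can greedily form $k+1$ disjoint groups of newly frozen neurons, each of which spoils a fraction in $(\mu,2\mu]$.

For one group, let $C'$ be the set of points of $C$ at which none of its neurons is $r$-unstable. We claim that $C'$ is less than a $1/D$ fraction of its level. If not, (B) gives a point $x$, spoiled by some neuron of the group, with $F_{C'}\le\eta$ on $[0,x]$. Take $z\in[0,x]$ at which that neuron is $r/4$-unstable. Some $x'\in C'$ satisfies $|\langle e,x'-z\rangle|\le\eta\le r/8$. By (6), the neuron is $r$-unstable at $x'$, contrary to the definition of $C'$.

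Since $(k+1)/D<\alpha$, some point of $C$ avoids all $k+1$ sets $C'$. It has an $r$-unstable neuron in every group, which contradicts (7). So at most an $\alpha$ fraction of $X_j$ is spoiled.

Let $G_{\ell+1}$ consist of the unspoiled points of $G_\ell$ in levels after $i_{\ell+1}$ that satisfy $\|\Pi x\|<\rho_L$. This removes at most a further $2\alpha$ fraction of each such level. For these points $B(x,\rho_{\ell+1})\subset Z(x,r/4)$, so the freezing changes nothing on that ball. The induction is complete.

*The output layer.* Take $\Pi$ and $Q$ for $g_L$. If $x\in G_L$ is certified and $\|\Pi x\|<\rho_L$, then $Qx\in B(x,\rho_L)$. Hence $g_L$ predicts $y(x)$ at $Qx$. By (5), the map $x\mapsto g_L(Qx)$ is affine. Theorem 2(c) now bounds the certified fraction of each level $j>i_L$ by $1/K+\eta+(2L+1)\alpha\le1/K+2\varepsilon$. This proves (4).

**(b)** Put $\tau=((\delta-\rho)^2+\rho^2)/2$ and $\xi=((\delta-\rho)^2-\rho^2)/4>0$. We first approximate $\|z\|^2$ by a standard random feature argument.

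Let $g,g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^D$. Interpolate $t^2$ linearly on a fine grid of a long interval, and extend the result by constants. This gives a Lipschitz function $\chi$ with finitely many linear pieces and $\chi(0)=0$, depending only on $\xi$, such that
$$\big|\mathbb E\chi(\langle g,z\rangle)-\|z\|^2\big|\le\xi/2\qquad(\|z\|\le2).$$
Let $q(z)=\frac1m\sum_i\chi(\langle g_i,z\rangle)$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|z\|\le2}|q(z)-\mathbb Eq(z)|\le4\operatorname{Lip}(\chi)\,\mathbb E\sup_{\|z\|\le2}\Big|\frac1m\sum_i\langle g_i,z\rangle\Big|\le8\operatorname{Lip}(\chi)\sqrt{D/m}.$$
So for some $m=O_\xi(D)$, there is a choice of the $g_i$ with $|q(z)-\|z\|^2|\le\xi$ on $B(0,2)$.

The first layer computes $q$ and carries the input, using $O_\xi(D)$ neurons. For each $x\in X$, the second layer has a neuron with pre-activation
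$$\tau-\big(q(z)-2\langle x,z\rangle+\|x\|^2\big).$$
This is within $\xi$ of $\tau-\|z-x\|^2$. It is therefore positive on $B(x,\rho)$ and negative on $B(x',\rho)$ for every other $x'\in X$. Let each logit be the sum of the second-layer outputs with that label. Every ball is classified correctly, and only first-layer neurons can change state on it. ∎

### A.8 Proof of Theorem 5

We first note that a segment which leaves the set where $a$ is predicted must meet a member of $\mathcal B_a$. At its first exit point, some difference $f_a-f_{a'}$ vanishes. Just before that point the segment stays in one activation region, since the regions are convex and finite in number. The affine function of this difference in that region is positive there and vanishes at the exit point. It is therefore nonconstant, and its hyperplane belongs to $\mathcal B_a$.

In this proof, *certified* means correctly predicted with decision boundary certificate at least $\rho$. By the observation above, $f$ predicts $y(x)$ throughout $B(x,\rho)$ for every certified $x$.

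Use the problem of A.6(a), with the weights for $L=1$. For each label $a$, let $i_a$ be the first level in which at least a $1/D$ fraction is certified with label $a$. Put $i_a=\infty$ if there is no such level. These certified points are at distance at least $\rho$ from all of $\mathcal B_a$, so we apply Corollary 1 to them.

For $j>i_a$ and all but a $1/D$ fraction of $x\in X_j$, some segment from the origin into $B(x,\rho)$ misses $\mathcal B_a$. If such an $x$ is certified, then $y(x)=a$ holds exactly when $f$ predicts $a$ at the origin.

For each $a$, discard these exceptions, and discard the certified points with label $a$ in levels before $i_a$. This removes probability at most $K/D$. If $f$ predicts a label $a_0$ at the origin, put $j_0=\min(i_{a_0},S)$. Otherwise put $j_0=S$.

Among the remaining certified points, each label occurs in at most one of the levels $1,\dots,j_0$, and only $a_0$ occurs after level $j_0$. By Theorem 2(c), applied to constant maps, each label occupies at most a $1/K+\eta$ fraction of any level. Since the weights are nondecreasing, the certified accuracy is at most
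$$\Big(\frac1K+\eta\Big)\Big(Kw_{j_0}+\sum_{j>j_0}w_j\Big)+\frac KD\le\operatorname{val}(w,\{j_0\})+K\eta+\frac KD\le\Psi(S)+K\eta+\frac KD .$$
Take $\eta$ small and $D$ large, and use $S\ge L^*-\Delta$. ∎
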